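# How Many Switching Dates Does a Mixed Linear Quadratic Control Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed linear quadratic (MLQ) problem of Huang, Li and Yong, one chooses a control and a stopping time at which the system enters a second stage. We determine how much is lost if the stopping time may take only $N$ values, chosen freely. The coefficients are deterministic and $C^2$, the weights satisfy the standard positivity conditions, and the Brownian motion is scalar. The loss is measured in the worst case over switching weights in a sufficiently large $C^2$ ball.

In state dimension $n\ge2$ there are exactly three possibilities. The loss vanishes precisely when $N\ge\min\{n,1+\max\operatorname{rank}D\}$, where $D$ is the coefficient of the control in the diffusion; or it has exact order $N^{-2}$; or it has exact order $N^{-1}$. Two matrix identities and one matrix inequality decide which case occurs. In the first case the value is given by an explicit convex program. In particular, deterministic times suffice for all switching weights if and only if either $n=1$, or $D=0$ and the coefficient of the state in the diffusion is a multiple of the identity.

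## 1. Preliminary and Problem Formulation

Fix $T>0$ and a scalar Brownian motion $W$ on a complete probability space. For $t\in[0,T]$, let $\mathbb F^t$ be the augmented filtration of $W(\cdot)-W(t)$. Let $\mathcal U[t,T]$ be the set of square integrable, $\mathbb F^t$-progressive, $\mathbb R^m$-valued processes, and let $\mathcal T[t,T]$ be the set of $\mathbb F^t$-stopping times with values in $[t,T]$. Consider the system in $\mathbb R^n$

$$dX=(AX+Bu)\,ds+(CX+Du)\,dW,\qquad X(t)=x, \tag{1.1}$$

with the cost

$$J(t,x;u,\tau)=\mathbb E\Big[\int_t^\tau\big(\langle QX,X\rangle+\langle Ru,u\rangle\big)ds+\langle S(\tau)X(\tau),X(\tau)\rangle\Big]. \tag{1.2}$$

Up to a factor $\frac12$, this is Problem (MLQ) of Huang, Li and Yong [6] after its second stage has been optimized. There, a second linear system starts from $K(\tau)X(\tau)$, and the proof of [6, Theorem 3.1] reduces the cost to (1.2) with $S=G_1+K^TPK$. Here $G_1$ is the weight charged at the switch and $P$ solves the Riccati equation of the second stage. If that stage has zero state weights, then $S=G_1$. Thus every continuous $S\ge0$ occurs.

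We assume the following throughout.

**(H1)** The functions $A,B,C,D,Q,R$ are deterministic and $C^2$ on $[0,T]$, with $Q\ge0$ and $R>0$.

A *weight* is a deterministic $C^2$ function $S$ on $[0,T]$ with symmetric nonnegative values. Let $\mathcal T_N[t,T]$ consist of those $\tau\in\mathcal T[t,T]$ which take at most $N$ values. We call these values *dates*. Put

$$V(t,x)=\inf_{u,\ \tau\in\mathcal T[t,T]}J(t,x;u,\tau),\qquad V_N(t,x)=\inf_{u,\ \tau\in\mathcal T_N[t,T]}J(t,x;u,\tau).$$

In the project management interpretation of [6], the manager reserves $N$ dates for launching the second stage and chooses among them as information arrives. The case $N=1$ is the deterministic optimal time problem (DOT) of [6].

> **Problem (N).** Determine the behavior in $N$ of
> $$\mathcal E_N(L)=\sup\big\{V_N(t,x)-V(t,x)\ :\ t\in[0,T),\ |x|\le1,\ S\text{ a weight},\ \|S\|_{C^2}\le L\big\}.$$

The answer involves the matrices

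$$\Sigma=DR^{-1}D^T,\qquad M=BR^{-1}B^T+A\Sigma+\Sigma A^T-\Sigma Q\Sigma-\dot\Sigma, \tag{1.3}$$

and the following condition.

**(H2)** For some scalar function $c$, one has $C=cI$ and $(B+cD)R^{-1}D^T=0$ on $[0,T]$.

When $c=0$, this says that the control splits into two $R$-orthogonal parts. One acts only on the drift, and the other acts only on the diffusion, as a fair bet.

**Theorem 1.1.** *Let (H1) hold and $n\ge2$. There is $L_0$, depending only on $T$ and the coefficients, such that the following hold for every $L\ge L_0$.*

*(i) If (H2) holds and $M\ge0$ on $[0,T]$, then $\mathcal E_N(L)=0$ if and only if $N\ge\min\{n,\,1+\max_s\operatorname{rank}D(s)\}$.*

*(ii) If (H2) holds and $M(s)$ has a negative eigenvalue for some $s$, then $\mathcal E_N(L)\asymp N^{-2}$.*

*(iii) If (H2) fails, then $\mathcal E_N(L)\asymp N^{-1}$.*

Here $\asymp$ means two-sided bounds with positive constants independent of $N$. Some comments on the result and on earlier work follow.

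- Proposition 4.2 of the arXiv version of [6] asserts that a deterministic time is optimal whenever the data are deterministic. This is true for $n=1$, which covers the scalar analysis of [6, Section 5]. For $n\ge2$ it can fail even with constant data (Example 7.2). Corollary 6.3 gives the exact condition, under (H1), for it to hold with every weight.

- For optimal stopping on a uniform grid, an error of first order in the mesh is classical; see Bally and Pagès [1]. Dupuis and Wang [3] found the exact first order term for one-dimensional problems. Our lower bounds allow the dates to be chosen to fit the problem, and allow the controller to act on both drift and diffusion. Parts (i) and (ii) identify all the systems for which the first order worst-case rate improves.

- Henderson and Hobson [5] showed, in a model of an asset sale, that a timing option can make a risk averse agent accept fair bets. The same effect is at work in (i) and (ii). Heuristically, the sign of $M$ tells whether a bet is best settled at once or postponed. A related optimization over the timing of information appears in Cardaliaguet and Rainer [2].

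- For invertible $D$, Qian and Zhou [7] removed the term quadratic in the martingale integrand from the stochastic Riccati equation by a matrix inversion. For $D=I$, $C=cI$ and constant $R$, the second identity in (H2) and the matrix $-RMR$ appear in their solvability conditions. Lemma 3.2 adapts their idea to $D$ of arbitrary rank. The count of dates in (i) uses the Carathéodory argument familiar from optimal design, which goes back to Elfving [4].

- The theorem compares infima and does not assert that they are attained. The lower bound in (ii) holds for one fixed weight. In (iii) our weight depends on $N$ and moves along a fixed line segment.

Section 2 recalls the problem with a given stopping time and proves the general upper bound. Section 3 transforms the Riccati equation under (H2). Sections 4, 5 and 6 treat the three cases of Theorem 1.1, and Section 7 gives examples.

The letters $\kappa$ and $\gamma$ denote positive constants which may change from line to line. They may depend on $T$, the coefficients, a bound for $\|S\|_{C^2}$, and the objects fixed in a construction. They never depend on $N$, $\tau$ or $u$. We write $\mathbb E_s$ and $\mathbb P_s$ for conditioning on the information at time $s$.

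## 2. The Random-Duration Problem

Define

$$\begin{aligned}f(s,P,\Lambda)={}&PA+A^TP+C^TPC+\Lambda C+C^T\Lambda+Q\\&-(PB+C^TPD+\Lambda D)(R+D^TPD)^{-1}(PB+C^TPD+\Lambda D)^T.\end{aligned}$$

We use the following theorem of Tang [8]. Suppose that a linear quadratic problem in a Brownian filtration has bounded adapted data, nonnegative state weights and a uniformly positive control weight. Then its stochastic Riccati equation has a unique adapted solution $(P,\Lambda)$ with $P\ge0$ bounded and $\Lambda$ square integrable. Moreover, $\langle P(s)x,x\rangle$ is the minimal conditional cost from $(s,x)$.

Apply this with $A,B,C,D,Q$ set to zero after $\tau\in\mathcal T[t,T]$. We obtain

$$dP^\tau=-f(s,P^\tau,\Lambda^\tau)\,ds+\Lambda^\tau dW\ \text{ on }[t,\tau],\qquad P^\tau(\tau)=S(\tau), \tag{2.1}$$

and $\min_uJ(t,x;u,\tau)=\langle P^\tau(t)x,x\rangle$. Comparison with $u=0$ gives $0\le P^\tau\le\kappa I$. For a constant time $r$, the function $P^r$ solves $\dot P+f(s,P,0)=0$ on $[0,r]$.

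Let $\Pi\ge0$ be deterministic and Lipschitz, and put

$$\Psi=(R+D^T\Pi D)^{-1}(B^T\Pi+D^T\Pi C),\qquad v=u+\Psi X.$$

Itô's formula and completion of squares give

$$\begin{aligned}J=\langle\Pi(t)x,x\rangle+\mathbb E\Big[&\int_t^\tau\Big(\langle(R+D^T\Pi D)v,v\rangle+\langle(\dot\Pi+f(s,\Pi,0))X,X\rangle\Big)ds\\&+\langle(S-\Pi)(\tau)X(\tau),X(\tau)\rangle\Big].\end{aligned} \tag{2.2}$$

By a *positive solution* we mean the solution on $[0,T]$ of $\dot\Pi+f(s,\Pi,0)=0$ with some terminal value $\Pi(T)>0$. It satisfies $\Pi(s)>0$ for every $s$. Indeed, zero cost in the corresponding problem forces $u=0$ and $X(T)=0$, and hence $X(s)=0$.

**Proposition 2.1.** *Let (H1) hold. For every weight, $V_N(t,x)-V(t,x)\le\kappa|x|^2/N$. If $n=1$, then $V_1=V$.*

*Proof.* Given $\tau$, take its optimal control and extend it by zero after $\tau$. Then $\mathbb E\int|u|^2ds\le\kappa|x|^2$, so $\mathbb E\sup|X|^2\le\kappa|x|^2$. Let $\tau_N$ be the first of the points $t+i(T-t)/N$, $1\le i\le N$, which is at least $\tau$. By Itô's formula, replacing $\tau$ by $\tau_N$ changes the cost by at most $\kappa\,\mathbb E\int_\tau^{\tau_N}|X|^2ds\le\kappa|x|^2/N$.

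Now let $n=1$ and $\Pi(s)=\min_{r\in[s,T]}P^r(s)$. This function is Lipschitz and $0\le\Pi\le S$. If $r$ attains the minimum at $s$, then $\Pi\le P^r$ on $[0,s]$ with equality at $s$. Hence $\dot\Pi+f(s,\Pi,0)\ge0$ almost everywhere. By (2.2), $J\ge\Pi(t)x^2=V_1(t,x)$. ∎

## 3. A Transformation of the Riccati Equation

In Sections 3–5 we assume (H2). For $P\ge0$, let

$$\varphi_s(P)=P(I+\Sigma(s)P)^{-1}.$$

This is a bijection from the nonnegative matrices onto the convex set

$$\mathcal D(s)=\{Y\ge0:\Sigma(s)^{1/2}Y\Sigma(s)^{1/2}<I\},$$

with inverse $Y\mapsto Y(I-\Sigma(s)Y)^{-1}$.

**Lemma 3.1.** *Fix $s$ and let $P,\Pi\ge0$. Put $\Xi=\varphi_s(P)-\varphi_s(\Pi)$ and $z=(I+\Sigma\Pi)x$. Then*

$$P-\Pi=(I+P\Sigma)\,\Xi\,(I+\Sigma\Pi), \tag{3.1}$$

$$\langle Px,x\rangle-\langle\Pi x,x\rangle=\langle\Xi z,z\rangle+\langle(\Sigma+\Sigma P\Sigma)\Xi z,\Xi z\rangle. \tag{3.2}$$

*Proof.* The right side of (3.1) equals $P(I+\Sigma\Pi)-(I+P\Sigma)\Pi=P-\Pi$. Consequently,

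$$\langle(P-\Pi)x,x\rangle=\langle\Xi z,(I+\Sigma P)x\rangle=\langle\Xi z,z+\Sigma(P-\Pi)x\rangle.$$

Substituting $(P-\Pi)x=(I+P\Sigma)\Xi z$ gives (3.2). ∎

The last term of (3.2) is nonnegative, and it vanishes exactly when $\Sigma\Xi z=0$. In particular, $Y\mapsto\langle\varphi_s^{-1}(Y)x,x\rangle$ is increasing and convex. By (3.1), $\varphi_s^{-1}$ is Lipschitz on the image of $\{0\le P\le\kappa I\}$.

Define

$$Y^\tau(s)=\varphi_s(P^\tau(s)),\qquad \hat S(s)=\varphi_s(S(s)),$$

$$\hat A=A+\tfrac12c^2I-\Sigma Q,\qquad F(s,Y)=Y\hat A+\hat A^TY+Q-YMY.$$

From here to the end of Section 5, $\mathbb P$ and $\mathbb E$ refer to the equivalent measure under which $W-2\int c\,ds$ is a Brownian motion. This Brownian motion generates the same filtrations, because $c$ is deterministic.

**Lemma 3.2.** *Let (H1) and (H2) hold. Then $|Y^\tau|\le\kappa$ and*

$$Y^\tau(s)=\mathbb E_s\Big[\hat S(\tau)+\int_s^\tau F(r,Y^\tau(r))\,dr\Big]\qquad\text{on }\{\tau\ge s\}. \tag{3.3}$$

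*Proof.* Write $Y=\varphi_s(P)$, $E=(I+\Sigma P)^{-1}=I-\Sigma Y$, $\tilde A=A+\frac12c^2I$ and $\tilde B=B+cD$. One always has $D(R+D^TPD)^{-1}D^T=E\Sigma$. By (H2),

$$(R+D^TPD)^{-1}\tilde B^T=R^{-1}\tilde B^T,\qquad \tilde BR^{-1}\tilde B^T=BR^{-1}B^T-c^2\Sigma.$$

Therefore

$$f=P\tilde A+\tilde A^TP+Q-P(BR^{-1}B^T-c^2\Sigma)P+2c\Lambda-\Lambda E\Sigma\Lambda.$$

The derivatives of $\varphi$ are

$$\partial_s\varphi=-Y\dot\Sigma Y,\qquad\varphi'[\Lambda]=E^T\Lambda E,\qquad\varphi''[\Lambda,\Lambda]=-2E^T\Lambda E\Sigma\Lambda E.$$

In Itô's formula for $\varphi_s(P^\tau)$, the two terms quadratic in $\Lambda$ cancel. Using $PE=E^TP=Y$ and $E=I-\Sigma Y$, we find

$$dY^\tau=-F(s,Y^\tau)\,ds+E^T\Lambda^\tau E\,(dW-2c\,ds).$$

Since $0\le Y^\tau\le P^\tau\le\kappa I$, the local martingale here is bounded, and (3.3) follows. ∎

By Gronwall's inequality, bounded solutions of (3.3) are unique, also after restriction to an event known at the starting time.

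Let $\Phi_{s,r}(Y)$ be the value at time $s$ of the solution of $\dot Y+F(\cdot,Y)=0$ which equals $Y$ at time $r$. For $s\le r$, Lemma 3.2 with a constant time shows that $\Phi_{s,r}$ maps $\mathcal D(r)$ into $\mathcal D(s)$. Given a grid $t=t_0<\dots<t_N=T$, define compact convex sets by

$$\mathcal K_N=\{\hat S(T)\},\qquad\mathcal K_i=\operatorname{conv}\big(\{\hat S(t_i)\}\cup\Phi_{t_i,t_{i+1}}(\mathcal K_{i+1})\big). \tag{3.4}$$

**Lemma 3.3.** *Let (H1) and (H2) hold, and let $t<T$.*

*(a) Every convex combination $\sum_{j=1}^N\lambda_jY^{r_j}(t)$ with $r_j\in[t,T]$ is a limit of matrices $Y^\tau(t)$ with $\tau\in\mathcal T_N[t,T]$.*

*(b) Every element of $\mathcal K_i$ has the form $\lim_{\varepsilon\downarrow0}Y^{\tau_\varepsilon}(t_i)$, where $\tau_\varepsilon\in\mathcal T[t_i,T]$ takes values in $\{t_i+\varepsilon,\dots,t_{N-1}+\varepsilon,T\}$. In particular, the sets $\mathcal K_i$ are bounded independently of the grid.*

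*Proof.* (a) Use $W(t+\varepsilon)-W(t)$ to split the probability space into events of probabilities $\lambda_j$. On the $j$th event put $\tau=r_j\vee(t+\varepsilon)$. By (3.3) and uniqueness,

$$Y^\tau(t)=\mathbb EY^\tau(t+\varepsilon)+O(\varepsilon)=\sum_j\lambda_jY^{r_j\vee(t+\varepsilon)}(t+\varepsilon)+O(\varepsilon).$$

Let $\varepsilon\downarrow0$.

(b) We use backward induction, the case $i=N$ being clear. An element of $\mathcal K_i$ is a finite convex combination $\lambda_0\hat S(t_i)+\sum_{j\ge1}\lambda_j\Phi_{t_i,t_{i+1}}(Y_j)$ with $Y_j\in\mathcal K_{i+1}$. Let $\tau^j_\varepsilon$ be the stopping times associated with $Y_j$. Split the space as in (a), using $W(t_i+\varepsilon)-W(t_i)$. Stop at $t_i+\varepsilon$ on event $0$, and at $\tau_\varepsilon^j$ on event $j$. On these events $Y^{\tau_\varepsilon}(t_i+\varepsilon)$ equals, respectively,

$$\hat S(t_i+\varepsilon)\qquad\text{and}\qquad\Phi_{t_i+\varepsilon,t_{i+1}}\big(Y^{\tau^j_\varepsilon}(t_{i+1})\big).$$

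We conclude as in (a). ∎

## 4. Systems for Which Finitely Many Dates Suffice

Fix $t<T$. For a probability measure $\mu$ on $[t,T]$, define

$$P_\mu=\varphi_t^{-1}\Big(\int\varphi_t(P^r(t))\,\mu(dr)\Big). \tag{4.1}$$

Only deterministic Riccati equations enter this formula, and $\mu\mapsto\langle P_\mu x,x\rangle$ is convex and weakly continuous.

**Theorem 4.1.** *Let (H1) and (H2) hold, with $M\ge0$. For every weight,*

$$V(t,x)=\min_\mu\langle P_\mu x,x\rangle,$$

*and $V_N(t,x)$ is the same minimum over measures supported on at most $N$ points. A measure $\mu$ is optimal for $V$ if and only if it is carried by the minimizers of*

$$r\mapsto\langle Y^r(t)z,z\rangle,\qquad z=(I+\Sigma(t)P_\mu)x. \tag{4.2}$$

*Some optimal measure is supported on at most $\min\{n,1+\operatorname{rank}D(t)\}$ points.*

*Proof.* Fix $\tau$ and $z\in\mathbb R^n$. On $[t,\tau]$, solve $\dot Z=(\hat A-MY^\tau)Z$ with $Z(t)=z$, and put $p=Y^\tau Z$. Itô's formula gives

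$$\langle Y^\tau(t)z,z\rangle=\mathbb E\Big[\langle\hat S(\tau)Z(\tau),Z(\tau)\rangle+\int_t^\tau\big(\langle QZ,Z\rangle+\langle Mp,p\rangle\big)ds\Big].$$

The paths of $Z$ are $C^1$. We may therefore fix a sample point, put $r=\tau(\omega)$, and differentiate $\langle Y^rZ,Z\rangle$ along that path. This shows that the expression in square brackets equals

$$\langle Y^r(t)z,z\rangle+\int_t^r\langle M(p-Y^rZ),p-Y^rZ\rangle\,ds.$$

Hence $Y^\tau(t)\ge\int Y^r(t)\,\mu(dr)$, where $\mu$ is the law of $\tau$. By Lemma 3.1, $P^\tau(t)\ge P_\mu$. Together with Lemma 3.3(a) and the density of finitely supported measures, this proves both value formulas. The minima exist because both sets of measures are weakly compact.

Next apply (3.2) with $\Pi=P_\mu$ and $P=P_{(1-\lambda)\mu+\lambda\mu'}$. The first term on its right side is $\lambda\int\langle Y^r(t)z,z\rangle\,d(\mu'-\mu)$. The second is nonnegative and $O(\lambda^2)$. This proves the optimality criterion.

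Finally, let $\mu$ be optimal. We may assume $x\ne0$, so that $z\ne0$. For $r$ in the support of $\mu$, the vectors $Y^r(t)z$ lie in one affine hyperplane orthogonal to $z$. Thus the vectors $\Sigma(t)Y^r(t)z$ lie in an affine space of dimension at most $\min\{n-1,\operatorname{rank}D(t)\}$. By Carathéodory's theorem, they have the same mean under some measure $\mu'$ carried by at most $\min\{n,1+\operatorname{rank}D(t)\}$ points of that support. Both terms on the right of (3.2) vanish for $P=P_{\mu'}$, so $\mu'$ is optimal. ∎

**Proposition 4.2.** *Under the assumptions of Theorem 4.1, suppose that $d=\min\{n,1+\operatorname{rank}D(t)\}\ge2$. Then $V_{d-1}(t,x)>V(t,x)$ for some weight and some $x$.*

*Proof.* Choose a unit vector $z$, taking it in $\ker\Sigma(t)$ if this kernel is nontrivial. Then $\Sigma(t)z^\perp$ has dimension $d-1$. Choose $q_1,\dots,q_d\in z^\perp$ with sum zero such that the vectors $\Sigma(t)q_j$ are affinely independent. Take distinct $r_1,\dots,r_d\in[t,T]$ and a smooth curve $q$ in $z^\perp$ with $q(r_j)=q_j$. Let $g(r)=\prod_j(r-r_j)^2$.

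Let $\Pi$ be a positive solution, and define

$$\hat S(r)=\Phi_{r,t}\Big(\varphi_t(\Pi(t))+\varepsilon\big[q(r)z^T+zq(r)^T+g(r)zz^T\big]\Big),\qquad r\in[0,T].$$

For small $\varepsilon>0$ this is well defined, $C^2$, and uniformly close to $\varphi_r(\Pi(r))$, which is interior to $\mathcal D(r)$. So it comes from a weight.

Put $x=(I+\Sigma(t)\Pi(t))^{-1}z$, and compare $P_\mu$ with $\Pi(t)$ by (3.2). Here

$$\Xi z=\varepsilon\int(q+gz)\,d\mu,\qquad\langle\Xi z,z\rangle=\varepsilon\int g\,d\mu.$$

Hence $\langle P_\mu x,x\rangle\ge\langle\Pi(t)x,x\rangle$, with equality exactly when $\mu$ is carried by $\{r_1,\dots,r_d\}$ and $\int\Sigma(t)q\,d\mu=0$. The only such measure is the uniform one on these $d$ points. Since the minimum for $V_{d-1}$ in Theorem 4.1 is attained, it is strictly larger than $V$. ∎

## 5. Systems with a Loss of Order $N^{-2}$

Rounding a stopping time up to a grid causes an error of first order. Under (H2), this error can be cancelled by making part of each decision early. Within each grid interval we pick a uniformly distributed instant, and move everything decided before that instant to the left endpoint. Formula (5.3) below expresses this idea.

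**Theorem 5.1.** *Let (H1) and (H2) hold. For every weight, $V_N(t,x)-V(t,x)\le\kappa|x|^2/N^2$.*

*Proof.* We may take $N$ large. Let $h=(T-t)/N$ and $t_i=t+ih$. We will show that

$$\operatorname{dist}(Y^\tau(t),\mathcal K_0)\le\kappa h^2\qquad\text{for all }\tau\in\mathcal T[t,T].$$

By Lemma 3.3(b) and (3.1), this gives the required bound for $V_{N+1}$, which is enough. The case $\tau\equiv t$ is trivial, so assume $\tau>t$ almost surely. Write $Y(s)=Y^\tau(s\wedge\tau)$.

Fix $[a,b]=[t_i,t_{i+1}]$ and work on $\{\tau>a\}$. For $s\in[a,b]$, put

$$\eta=Y(b)1_{\tau>b}+\hat S(b)1_{\tau\le b},\qquad\eta_s=\mathbb E_s\eta,\qquad w_s=h+\mathbb P_s(\tau\le b)+\mathbb E_s|\eta-\eta_s|^2.$$

Then $\mathbb E_aw_s\le w_a$. On $\{\tau>s\}$, equation (3.3) gives

$$Y(s)=\eta_s+\mathbb E_s\Big[(\hat S(\tau)-\hat S(b))1_{\tau\le b}+\int_s^bF(r,Y(r))1_{\tau>r}\,dr\Big]. \tag{5.1}$$

In particular, $Y(s)=\eta_s+O(h)$ there. Insert this estimate into the integral. Since $F$ is quadratic and $(\eta_r)$ is a martingale, we obtain, on $\{\tau>s\}$,

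$$Y(s)=\eta_s+\int_s^bF(r,\eta_s)\,dr+O(hw_s)=\Phi_{s,b}(\eta_s)+O(hw_s). \tag{5.2}$$

For small $h$, the flow used here is defined on any fixed bounded set of matrices.

Let

$$G(s,\xi)=F(s,\Phi_{s,b}(\xi)),\qquad\bar G(\xi)=\frac1h\int_a^bG(s,\xi)\,ds,$$

so that $\Phi_{a,b}(\xi)=\xi+h\bar G(\xi)$. On bounded sets, $G-\bar G$ and its first two derivatives in $\xi$ are $O(h)$. It follows that

$$\mathbb E_a\int_a^b\big(G(s,\eta_s)-\bar G(\eta_s)\big)1_{\tau>s}\,ds=O(h^2w_a).$$

Indeed, removing the indicator costs $O(h^2\mathbb P_a(\tau\le b))$. Then replacing $\eta_s$ by $\eta_a$ costs $O(h^2\mathbb E_a|\eta-\eta_a|^2)$, because the linear Taylor term has conditional mean zero. The remaining integral vanishes.

Since $\hat S$ is $C^2$, we also have

$$(\hat S(\tau)-\hat S(b))1_{\tau\le b}=\frac1h\int_a^b(\hat S(a)-\hat S(b))1_{\tau\le s}\,ds+O(h^2)1_{\tau\le b}.$$

Substitute (5.2) and the last two estimates into (5.1) at $s=a$. As $\eta_s=\hat S(b)$ on $\{\tau\le s\}$, the result is

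$$Y(a)=\frac1h\int_a^b\mathbb E_a\big[\hat S(a)1_{\tau\le s}+\Phi_{a,b}(\eta_s)1_{\tau>s}\big]ds+O(h^2w_a). \tag{5.3}$$

Put $d_i=\mathbb E[\operatorname{dist}(Y(t_i),\mathcal K_i)1_{\tau>t_i}]$. The distance to a convex set is convex, $\Phi_{a,b}$ is $(1+\kappa h)$-Lipschitz on bounded sets, and $\hat S(b)\in\mathcal K_{i+1}$. Thus (3.4), (5.3) and Jensen's inequality give

$$d_i\le(1+\kappa h)d_{i+1}+\kappa h^2\,\mathbb E[w_{t_i}1_{\tau>t_i}],\qquad d_N=0.$$

Let $\Gamma$ be the martingale part of $Y$, which is bounded. On $\{\tau>a\}$ we have $\eta=Y(a)+\Gamma(b)-\Gamma(a)+O(h)$. Therefore

$$\sum_i\mathbb E[w_{t_i}1_{\tau>t_i}]\le T+1+2\,\mathbb E|\Gamma(T)-\Gamma(t)|^2+\kappa Nh^2\le\kappa.$$

Iterating the recursion yields $d_0\le\kappa h^2$. ∎

For the lower bound, we construct a weight for which it is best to stop at a constant hazard rate.

**Theorem 5.2.** *Let (H1) and (H2) hold and $n\ge2$. Suppose that $M$ has a negative eigenvalue at some time. Then there are a weight and a point $(t,x)$ such that $V_N(t,x)-V(t,x)\ge\gamma N^{-2}$ for all $N$.*

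*Proof.* Choose $t\in(0,T)$ and orthonormal vectors $e,z$ with $\langle M(t)e,e\rangle<0$. Then $\Sigma(t)e\ne0$. Otherwise $\langle\Sigma e,e\rangle$ would have an interior minimum at $t$, and (1.3) would give $\langle M(t)e,e\rangle\ge0$.

*Step 1. The weight.* Let $\Pi$ be a positive solution and $x=(I+\Sigma(t)\Pi(t))^{-1}z$. For $t_*\in(t,T)$, put

$$\theta(s)=\varepsilon(t_*-s)_+^3,\qquad\Theta=\theta\,(ez^T+ze^T).$$

Consider the ordinary differential system

$$\dot{\bar Y}+F(s,\bar Y)+U^{-T}\Theta U^{-1}=0,\qquad\dot U=(\hat A-M\bar Y)U,$$

with $\bar Y(t)=\varphi_t(\Pi(t))$ and $U(t)=I$. Put $\tilde M=U^{-1}MU^{-T}$.

For $\varepsilon=0$ the solution exists on $[0,T]$, with $\bar Y(s)=\varphi_s(\Pi(s))$. Choose $t_*$ so that $\langle\tilde Me,e\rangle<0$ on $[t,t_*]$ for this solution. Then fix $\varepsilon>0$ so small that the solution still exists on $[0,T]$, this inequality persists, and

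$$\hat S=\bar Y+U^{-T}\Theta U^{-1}$$

takes values in $\mathcal D(s)$. This $C^2$ function defines the weight.

We have $\dot{\bar Y}+F(s,\bar Y)+\hat S-\bar Y=0$ and $\bar Y(T)=\hat S(T)$. On a uniform grid of mesh $h$, it follows that

$$\bar Y(t_i)=h\hat S(t_i)+(1-h)\Phi_{t_i,t_{i+1}}(\bar Y(t_{i+1}))+O(h^2).$$

Hence $\operatorname{dist}(\bar Y(t),\mathcal K_0)=O(h)$. Letting $h\downarrow0$ and using Lemma 3.3(b), we get

$$V(t,x)\le\langle\Pi(t)x,x\rangle. \tag{5.4}$$

*Step 2. The excess cost.* Let $\tau\in\mathcal T_N[t,T]$, and put

$$\Delta=\langle(P^\tau(t)-\Pi(t))x,x\rangle,\qquad\Xi=U^T(Y^\tau-\bar Y)U.$$

Then $|\Xi|\le\kappa$, and (3.3) becomes

$$\Xi(s)=\mathbb E_s\Big[\Theta(\tau)-\int_s^\tau(\Xi\tilde M\Xi+\Theta)\,dr\Big]. \tag{5.5}$$

By Gronwall's inequality, $\Xi=0$ on $[t_*,\tau]$ when $\tau\ge t_*$. We may therefore replace $\tau$ by $\tau\wedge t_*$. The same inequality shows that $\Xi$ annihilates every vector orthogonal to both $e$ and $z$. By symmetry, $\Xi z=\alpha z+\beta e$ for bounded scalar processes $\alpha$ and $\beta$.

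The process $\alpha$ vanishes at $\tau$. Its drift is $\langle\tilde Me,e\rangle\beta^2$ plus a bounded multiple of $\alpha$. An integrating factor gives

$$\gamma\,\mathbb E_s\int_s^\tau\beta^2dr\le\alpha(s)\le\kappa\,\mathbb E_s\int_s^\tau\beta^2dr. \tag{5.6}$$

By (3.2),

$$\Delta\ge\alpha(t)+\big|\Sigma(t)^{1/2}(\alpha(t)z+\beta(t)e)\big|^2.$$

Since $0\le\alpha\le\kappa$ and $\Sigma(t)e\ne0$, we conclude that

$$\beta(t)^2+\mathbb E\int_t^\tau\beta^2ds\le\kappa\Delta. \tag{5.7}$$

*Step 3. Approximation by a step function.* By (5.5), $\beta(\tau)=\theta(\tau)$, and $\beta$ has drift $\theta+\zeta$ with $|\zeta|\le\kappa(\alpha+|\beta|)$. By (5.6) and (5.7), $\mathbb E\int_t^\tau\zeta^2ds\le\kappa\Delta$. Define

$$g_1(s)=\mathbb E[\theta(\tau)1_{\tau\le s}],\qquad g_2(s)=\int_t^s\theta(r)\,\mathbb P(\tau>r)\,dr.$$

Computing $\mathbb E\beta(s\wedge\tau)$ gives

$$g_1(s)-g_2(s)=\beta(t)-\mathbb E[\beta(s)1_{\tau>s}]+\mathbb E\int_t^{s\wedge\tau}\zeta\,dr.$$

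Consequently,

$$\int_t^{t_*}|g_1-g_2|^2ds\le\kappa\Delta. \tag{5.8}$$

Fix $\ell>0$ with $t+2\ell<t_*$ and $8\ell\,\theta(t)\le\theta(t+\ell)$. If $\mathbb P(\tau\le t+\ell)\ge\frac12$, then $g_1-g_2\ge\theta(t+\ell)/4$ on $[t+\ell,t+2\ell]$, and so $\Delta\ge\gamma$.

Otherwise $\dot g_2\ge\theta(t+\ell)/2$ almost everywhere on $[t,t+\ell]$. This interval splits into at most $N+1$ intervals on which $g_1$ is constant. If their lengths are $\ell_j$, the integral in (5.8) is at least $\gamma\sum_j\ell_j^3\ge\gamma\ell^3/(N+1)^2$.

In both cases $\Delta\ge\gamma N^{-2}$. Together with (5.4), this proves the theorem. ∎

## 6. Systems with a Loss of Order $N^{-1}$

We return to the original probability measure. For a positive solution $\Pi$ with gain $\Psi$, put $\bar A=A-B\Psi$ and $\bar C=C-D\Psi$.

**Lemma 6.1.** *Let (H1) hold and $n\ge2$, and suppose that (H2) fails. Then there are $t\in(0,T)$ and a positive solution for which $\bar C(t)$ is not a multiple of $I$.*

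*Proof.* The set of times at which the identities in (H2) hold for some scalar $c$ is closed. Choose $t\in(0,T)$ outside it. At this time, direct multiplication gives

$$(I+\Sigma\Pi)\bar C=C-DR^{-1}B^T\Pi.$$

The values $\Pi(t)$ of positive solutions form a nonempty open set, since the flow of the Riccati equation is a local diffeomorphism. Suppose that $\bar C=\lambda(\Pi)I$ on this set. As $\bar C$ is a rational function of $\Pi$, it is then scalar for every $\Pi\ge0$. Taking $\Pi=0$ gives $C=cI$. For $\Pi>0$ we obtain

$$(c-\lambda(\Pi))(\Pi^{-1}+\Sigma)=DR^{-1}(B+cD)^T.$$

For $n\ge2$, the matrices $\Pi^{-1}+\Sigma$ are not all proportional. Thus the right side is zero, contrary to the choice of $t$. ∎

The noise can therefore carry the closed-loop state across a hyperplane. We will reward stopping early on that hyperplane. A rule with $N$ dates is likely to miss the first crossing, and must then wait for the state to come back.

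**Theorem 6.2.** *Let (H1) hold and $n\ge2$, and suppose that (H2) fails. There are $(t,x)$ and weights $S_\delta$, affine in $\delta\in[0,\delta_0]$, such that for every $N$ the weight with $\delta=\delta_0N^{-1/2}$ satisfies $V_N(t,x)-V(t,x)\ge\gamma/N$.*

*Proof.* Take $t$ and $\Pi$ from Lemma 6.1. Choose a unit vector $x_0$ and a vector $e\perp x_0$ with $\langle e,\bar C(t)x_0\rangle=1$. Let $\mathcal H=e^\perp$. For $x$ near $x_0$, to be fixed below, let

$$dZ=\bar AZ\,ds+\bar CZ\,dW,\qquad Z_t=x.$$

This process never vanishes.

*Step 1. Hitting estimates.* By the implicit function theorem, the equation

$$\langle e,\exp(-y\bar C(s))\xi\rangle=0$$

defines a $C^2$ function $y(s,\xi)$ near $(t,x_0)$, with $y(t,x_0)=0$. Extend it by $y(s,\lambda\xi)=y(s,\xi)$ for $\lambda\ne0$. Fix a small $\ell_0\in(0,\frac18)$ such that $t+4\ell_0<T$, and such that $y$ is defined when $s\in[t,t+4\ell_0]$ and $\xi/|\xi|$ is within $4\ell_0$ of $\pm x_0$.

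On this domain, $y$ vanishes exactly on $\mathcal H$, and

$$|y(s,\xi)|\le\kappa|\langle e,\xi\rangle|/|\xi|,\qquad\langle\nabla_\xi y,\bar C(s)\xi\rangle=1.$$

The last identity follows from $y(s,e^{r\bar C(s)}\xi)=y(s,\xi)+r$. Thus, while $(s,Z_s)$ stays in the domain, $y_s=y(s,Z_s)$ satisfies

$$dy_s=b_s\,ds+dW,\qquad|b_s|\le\kappa. \tag{6.1}$$

Put $t_*=t+3\ell_0$ and

$$q(\xi)=\langle x_0,\xi\rangle^2-(1-\ell_0^2)|\xi|^2,\qquad\mathcal O=[t,t_*)\times\{q>0\}.$$

For a stopping time $\sigma$, define on the event $\{(\sigma,Z_\sigma)\in\mathcal O\}$

$$\sigma^+=\inf\{s\ge\sigma:Z_s\in\mathcal H\text{ or }|Z_s-Z_\sigma|\ge\ell_0|Z_\sigma|\}\wedge(\sigma+\ell_0).$$

Equation (6.1) holds on $[\sigma,\sigma^+]$. We claim that, on this event,

$$\mathbb P_\sigma(\sigma^+-\sigma>\ell)\le\kappa|y_\sigma|\ell^{-1/2}\qquad(\ell>0), \tag{6.2}$$

$$\mathbb P_\sigma(Z_{\sigma^+}\notin\mathcal H)\le\kappa\,\mathbb E_\sigma(\sigma^+-\sigma), \tag{6.3}$$

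$$\gamma|y_\sigma|\le\mathbb E_\sigma(\sigma^+-\sigma)\le\kappa|y_\sigma|. \tag{6.4}$$

Up to $\sigma^+$, the process $|y_s|$ lies below a Brownian motion with constant drift $\kappa$ started at $|y_\sigma|$. By the first passage formula, the latter stays positive for a time $\ell$ with probability at most $|y_\sigma|(\ell^{-1/2}+2\kappa)$. Only $\ell<\ell_0$ matters, so (6.2) follows. Integrating (6.2) gives the upper bound in (6.4).

If $Z_{\sigma^+}\notin\mathcal H$, then $\sigma^+-\sigma=\ell_0$ or $|Z_{\sigma^+}-Z_\sigma|=\ell_0|Z_\sigma|$. Hence (6.3) follows from Markov's inequality and

$$\mathbb E_\sigma|Z_{\sigma^+}-Z_\sigma|^2\le\kappa|Z_\sigma|^2\,\mathbb E_\sigma(\sigma^+-\sigma).$$

Finally, (6.1) gives $|y_\sigma|\le\mathbb E_\sigma|y_{\sigma^+}|+\kappa\mathbb E_\sigma(\sigma^+-\sigma)$. Since $y$ is bounded and vanishes on $\mathcal H$, (6.3) yields the lower bound in (6.4).

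*Step 2. The weights and the initial state.* Choose a smooth positive function $\chi$ on $\mathbb R$ with $\chi(r)\ge r$, and with equality for $r\ge\ell_0^2/2$. Put $g(\xi)=|\xi|^2\chi(q(\xi)/|\xi|^2)$. By homogeneity, the drift of $g(Z)$ is at most $\lambda g(Z)$ for some constant $\lambda$. Define

$$\psi(s)=(t_*-s)_+^3e^{-(\lambda+1)s},\qquad k_s=\psi(s)q(Z_s),\qquad w_s=\psi(s)g(Z_s).$$

Then $k\le w$, and $w_s+\int_t^sw_r\,dr$ is a supermartingale. Also $k_T=0$, and $k_s\le0$ when $(s,Z_s)\notin\mathcal O$. The weights are given by

$$\langle S_\delta(s)\xi,\xi\rangle=\langle\Pi(s)\xi,\xi\rangle+(T-s)\langle e,\xi\rangle^2-\delta\psi(s)q(\xi). \tag{6.5}$$

They are $C^2$, and positive for small $\delta$. No constant below depends on $\delta$.

Fix $r_0\in(0,\ell_0/4)$ such that $g=q$ on the ball $|\xi-x_0|\le2r_0$. Let

$$\rho=\inf\{s\ge t:Z_s\in\mathcal H\}\wedge T,\qquad\Omega_0=\Big\{\rho\le t+r_0,\ \sup_{[t,\rho]}|Z-x_0|\le r_0\Big\}.$$

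By (6.3) and (6.4) with $\sigma=t$, we have $\mathbb P(\Omega_0)\to1$ as $x\to x_0$. Fix $x\notin\mathcal H$ with $\mathbb P(\Omega_0)>0$.

On $\Omega_0$, the time $\rho$ is the first zero of a process of the form (6.1) started away from zero. By Girsanov's theorem, the measure $\mathbb P(\Omega_0\cap\{\rho\in\cdot\})$ is absolutely continuous. Hence there is $\vartheta\in(0,r_0)$ such that, for every $N$ and with $\ell=\vartheta/N$, the following hold.

(a) For every set $\mathcal I$ of at most $N$ dates, the event $\Omega_0\cap\{\operatorname{dist}(\rho,\mathcal I)>\ell\}$ has probability at least $\mathbb P(\Omega_0)/2$.

(b) On $\Omega_0$, one has $\mathbb P_\rho\big(|Z_{\rho+\ell}-x_0|\le2r_0,\ |y_{\rho+\ell}|\ge\sqrt\ell\big)\ge\gamma$.

For (a), note that the $\ell$-neighborhood of $\mathcal I$ has length at most $2\vartheta$. For (b), the process $Z$ leaves the ball of radius $2r_0$ during $[\rho,\rho+\ell]$ with conditional probability $O(\ell)$. If it does not leave, then $|y_{\rho+\ell}|\ge|W(\rho+\ell)-W(\rho)|-\kappa\ell$.

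*Step 3. Improving a rule with $N$ dates.* Let $\tau\in\mathcal T_N[t,T]$ have the set of dates $\mathcal I$, and put

$$a=\mathbb E\big[|Z_\tau|^2|y_\tau|\,1_{(\tau,Z_\tau)\in\mathcal O}\big].$$

By the Cauchy–Schwarz inequality,

$$a^2\le\kappa\,\mathbb E[(T-\tau)\langle e,Z_\tau\rangle^2]. \tag{6.6}$$

Let $\tau'=\tau^+$ if $(\tau,Z_\tau)\in\mathcal O$ and $Z_{\tau^+}\in\mathcal H$, and let $\tau'=T$ otherwise. This is a stopping time, and $\tau'\ge\tau\vee\rho$. If $(\tau,Z_\tau)\notin\mathcal O$, then $k_\tau\le0=k_{\tau'}$. On the complementary event,

$$|\mathbb E_\tau(k_{\tau^+}-k_\tau)|\le\kappa|Z_\tau|^2\,\mathbb E_\tau(\tau^+-\tau),\qquad|k_{\tau'}-k_{\tau^+}|\le\kappa|Z_\tau|^21_{Z_{\tau^+}\notin\mathcal H}.$$

Therefore (6.3) and (6.4) give

$$\mathbb Ek_{\tau'}\ge\mathbb Ek_\tau-\kappa a. \tag{6.7}$$

Next let $\tau''=\rho$ on $\Omega_0$ and $\tau''=\tau'$ elsewhere. This is a stopping time, since $\Omega_0$ is known at time $\rho$. On $\Omega_0$ we have $k_\rho=w_\rho$. The supermartingale property gives

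$$\mathbb Ek_{\tau''}-\mathbb Ek_{\tau'}\ge\mathbb E[1_{\Omega_0}(w_\rho-w_{\tau'})]\ge\mathbb E\Big[1_{\Omega_0}\int_\rho^{\tau'}w_s\,ds\Big]. \tag{6.8}$$

Let $\Omega_1$ be the event in (a), and let $\Omega_2=\Omega_1\cap\{\tau\ge\rho\}$. Both are known at time $\rho$. On $\Omega_1\setminus\Omega_2$ we have $(\tau,Z_\tau)\in\mathcal O$, $|Z_\tau|\ge\frac12$ and $\tau^+=\rho>\tau+\ell$. So (6.2) yields

$$\mathbb P(\Omega_2)\ge\tfrac12\mathbb P(\Omega_0)-\kappa a\ell^{-1/2}.$$

On $\Omega_2$ we have $\tau'\ge\tau>\sigma:=\rho+\ell$. Suppose that the event in (b) also occurs. Then $(\sigma,Z_\sigma)\in\mathcal O$, and $\tau'\ge\sigma^+$ because either $Z_{\tau'}\in\mathcal H$ or $\tau'=T$. Moreover, $w\ge\gamma$ on $[\sigma,\sigma^+]$, since $\sigma^+\le t+2\ell_0$ and $|Z|\ge\frac12$ there.

By (b) and (6.4), the right side of (6.8) is therefore at least $\gamma\sqrt\ell\,\mathbb P(\Omega_2)$. Combining this with (6.7), we obtain

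$$\mathbb Ek_{\tau''}\ge\mathbb Ek_\tau+\gamma N^{-1/2}-\kappa a. \tag{6.9}$$

*Step 4. The effect of the control.* Since $(T-\tau'')\langle e,Z_{\tau''}\rangle^2=0$, formula (2.2) with $v=0$ gives

$$V(t,x)\le\langle\Pi(t)x,x\rangle-\delta\,\mathbb Ek_{\tau''}.$$

Now take any control $u$, and write $\|v\|^2=\mathbb E\int_t^\tau|v|^2ds$. The difference $X-Z$ solves a linear equation with input $v$ and zero initial value. Hence $\mathbb E|X(\tau)-Z_\tau|^2\le\kappa\|v\|^2$. By (2.2), (6.5) and (6.6),

$$J(t,x;u,\tau)\ge\langle\Pi(t)x,x\rangle+\gamma(\|v\|^2+a^2)-\delta\,\mathbb Ek_\tau-\kappa\delta(\|v\|+\|v\|^2).$$

Subtract the two inequalities and use (6.9). For small $\delta$, Young's inequality gives

$$\begin{aligned}J(t,x;u,\tau)-V(t,x)&\ge\gamma(\|v\|^2+a^2)-\kappa\delta(\|v\|+\|v\|^2+a)+\gamma\delta N^{-1/2}\\&\ge\gamma\delta N^{-1/2}-\kappa\delta^2.\end{aligned}$$

Taking $\delta=\delta_0N^{-1/2}$ with $\delta_0$ sufficiently small proves the theorem. ∎

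*Proof of Theorem 1.1.* Choose $L_0$ to bound the $C^2$ norms of the weights constructed in the relevant case. Since $V$ and $V_N$ are homogeneous of degree two in $x$, the initial states may be normalized. Part (i) follows from Theorem 4.1 and Proposition 4.2, because the maximal rank of $D$ is attained at some $t<T$. Part (ii) follows from Theorems 5.1 and 5.2. Part (iii) follows from Proposition 2.1 and Theorem 6.2. ∎

**Corollary 6.3.** *Let (H1) hold. Then $V_1=V$ for all weights and all $(t,x)$ if and only if either $n=1$, or $D\equiv0$ and $C(s)$ is a multiple of $I$ for every $s$.*

*Proof.* The case $n=1$ is in Proposition 2.1. For $n\ge2$, Theorem 1.1 shows that one date always suffices exactly when (H2) holds, $M\ge0$ and $D\equiv0$. If $D\equiv0$, then (H2) reduces to $C=cI$, and $M=BR^{-1}B^T\ge0$ automatically. ∎

## 7. Two-Dimensional Cases with Constant Coefficients

**Example 7.1.** The first stage of [6, Example 4.3] is a double integrator. Give it a second control and a noise term:

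$$dX=\begin{pmatrix}X_2\\u_1\end{pmatrix}ds+Du\,dW,\qquad Q=0,\quad R=I.$$

With $e_1,e_2$ the standard basis, every case of Theorem 1.1 occurs.

| $Du$ | (H2) | $M$ | Worst case over weights |
|---|---|---|---|
| $0$ | holds | $e_2e_2^T$ | one date suffices |
| $u_2e_1$ | holds | $e_2e_2^T$ | two dates suffice, one does not |
| $u_2e_2$ | holds | $e_2e_2^T+e_1e_2^T+e_2e_1^T$, indefinite | loss of order $N^{-2}$ |
| $u_1e_2$ | fails | not needed | loss of order $N^{-1}$ |

**Example 7.2.** Here the weight is constant as well. Let $T=\pi/2$, $b>0$ and

$$A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad B=C=Q=0,\quad D=I,\quad R=\frac1bI,\quad S=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad x=\begin{pmatrix}1\\1\end{pmatrix}.$$

Then (H2) holds, $\Sigma=bI$ and $M=0$. With $\xi_r=(\cos r,\sin r)^T$, we have

$$P^r(0)=\xi_r\xi_r^T,\qquad Y^r(0)=\frac{\xi_r\xi_r^T}{1+b}.$$

Let $\mu$ put mass $\frac12$ at each of $0$ and $\pi/2$. Formula (4.1) gives $P_\mu=I/(2+b)$. The vector $z$ in (4.2) is then parallel to $x$, and $(\cos r+\sin r)^2$ is minimal on $[0,\pi/2]$ exactly at the two endpoints. By Theorem 4.1, $\mu$ is optimal, and

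$$V_1(0,x)=1,\qquad V(0,x)=V_2(0,x)=\frac2{2+b}.$$

For each deterministic time the optimal control is $u=0$, and the state carries no noise. The controller nevertheless gains by creating noise and choosing the date from its outcome. The ratio $V_1/V=1+b/2$ is unbounded as $b\to\infty$.
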